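# A Second Order Oracle Inequality in Weighted $L^p$, $1\le p\le 2$, for a Uniformity Inspired Bandwidth Selector

Claude

*Autonomous unpublished manuscript*

**Abstract**

Youndjé proposed to choose the bandwidth of the kernel distribution function estimator by matching the leave-one-out probability transforms to a uniform sample, and proved that the mean of the resulting $L^2$ criterion agrees with the risk to first order, up to a constant. In the range considered, however, the bandwidth affects the risk only at second order. We compute the second order discrepancy and remove it by a penalty. We then prove an oracle inequality for the actual risk of a randomized minimizer of the corrected score. It holds for each $L^p$ loss with $1\le p\le 2$, uniformly over densities with a given bound, provided that the weight function stays away from the tails. No smoothness is required. If the bias has exact power order, or if the density is piecewise Lipschitz with a jump in the weighted region, the selector asymptotically achieves the whole gain of the best small bandwidth over the empirical distribution function.

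*2020 Mathematics Subject Classification:* 62G05, 62G20.

*Keywords and phrases:* kernel estimation, bandwidth selection, distribution function, Wasserstein distance, oracle inequality.

## 1. Introduction

Let $X,X_1,\dots,X_n$ be independent with distribution function $F$ and density $f$. Given a kernel $K$ with distribution function $H$, the estimator of Nadaraya [11] is

$$F_h(x)=\frac1n\sum_{i=1}^n H\Big(\frac{x-X_i}{h}\Big),$$

and $h=0$ stands for the empirical distribution function. Smoothing typically improves on the latter only at second order (Reiss [14]), so a bandwidth selector has to be judged at that order.

Much is known for squared error. Altman and Léger [1] showed that the leave-one-out criterion of Sarda [15] fails. Bowman et al. [3] gave a cross-validation method that is second order optimal for smooth $F$. Plug-in rules are studied in [1], Polansky and Baker [13] and Tenreiro [17], adaptive second order minimax estimation in Golubev and Levit [8], and the optimal deterministic bandwidth in Chacón et al. [4].

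Youndjé [18] selects $h$ by comparing the leave-one-out values $F_h^{-i}(X_i)$ with a simulated uniform sample, in the Mallows ($L^2$) or the Wasserstein ($L^1$) distance. A related proposal is due to Oryshchenko [12]. The optimality result of [18], its Theorem 2, is a first order statement on the mean of the $L^2$ criterion, for twice differentiable $F$ and deterministic $h\asymp n^{-1/3}$. The $L^1$ methods are assessed there by simulation only.

We strengthen that theorem in four ways, keeping its condition on the weight function.

- Its remainder is identified. It is as large as the whole benefit of smoothing, and we correct for it.
- Every loss exponent $p\in[1,2]$ is covered.
- The density need only be bounded, as in the theorem of Stone [16] on density estimation.
- The conclusion bounds the expected loss of the estimator with the selected bandwidth, the same data being used for selection and estimation.

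We know of no earlier second order optimality theorem for a data-driven bandwidth of $F_h$ under a non-quadratic loss.

Section 2 expands the criterion of [18], and Section 3 prepares its correction. The selector and the main theorem are in Section 4. Sections 5 and 6 discuss the $L^2$ and $L^1$ cases. All proofs are in the Appendix.

## 2. The Uniformity Criterion and Its Second Order Expansion

We work under the following conditions.

(A.1) $K$ is a symmetric probability density vanishing outside $[-1,1]$.

(A.2) The weight $W$ is measurable, bounded, nonnegative, and vanishes outside $[a_0,b_0]$.

(A.3) $f\le M$, $F(a_0)\ge\alpha$ and $F(b_0)\le1-\alpha$, for some $M<\infty$ and $\alpha>0$.

(A.4) $1\le p\le2$.

Except where $F$ is explicitly fixed, constants depend only on $K,W,a_0,b_0,M,\alpha,p$.

Put $m=n-1$. Let $F_h^{-i}$ and $F_h^{-(i)}$ be the estimators computed without $X_i$ and without the order statistic $X_{(i)}$. Let $U_{(1)}\le\dots\le U_{(n)}$ be an ordered uniform sample independent of the data. The loss and the uniformity criterion are

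$$L(h)=\frac{m^{p/2}}n\sum_{i=1}^n\big|F_h^{-i}(X_i)-F(X_i)\big|^pW(X_i),\tag{1}$$

$$\mathcal C(h)=\frac{m^{p/2}}n\sum_{i=1}^n\big|F_h^{-(i)}(X_{(i)})-U_{(i)}\big|^pW(X_{(i)}),\tag{2}$$

and the risk is $R(h)=EL(h)$. Apart from the factor $m^{p/2}$, these are the quantities $\bar d_M^2(V_h,\hat V_n)$ and $\bar d_M^2(V_h,V_n)$ of [18] when $p=2$, and their $\bar d_W$ versions when $p=1$. Theorem 2 of [18] states that

$$E(\mathcal C(h)-L(h)-T)=o(R(h))$$

for some $T$ free of $h$, when $p=2$, $h\asymp n^{-1/3}$ and $f$ has a bounded continuous derivative.

Let $Z$ be standard normal and $\sigma(u)=\sqrt{u(1-u)}$. Define

$$\lambda(u,t)=E|\sigma(u)Z+t|^p-E|\sigma(u)Z|^p,\qquad w(u)=\tfrac12\partial_t^2\lambda(u,0)=\tfrac p2\,\sigma(u)^{p-2}E|Z|^p.$$

Set $g_h(t)=H(t/h)-\mathbb 1_{\{t\ge0\}}$ and $g_0=0$. The bias of $F_h$ is $b_h(x)=Eg_h(x-X)$. Put

$$B(h)=\int\lambda(F,\sqrt m\,b_h)\,W\,dF,$$

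$$\Pi(h)=\int w(F(x))\,E|g_h(x-X)|\,W(x)\,dF(x),$$

$$\Gamma(h)=\int w(F(x))\,E\big[|g_h(x-X)|-g_h(x-X)^2\big]\,W(x)\,dF(x),$$

and $Q=B-\Gamma$. Note that $B\ge0$ and $0\le\Gamma(h)\le\Pi(h)\le Ch$. Finally, let

$$\omega=e^{\sqrt{\log n}},\quad I_n=[1/n,1/\omega],\quad\theta(h)=h+n^{-1/2},\quad r(h)=\theta(h)\big(\sqrt{h+B(h)}+B(h)\big).$$

The factor $\omega$ grows faster than any power of $\log n$ and more slowly than any power of $n$.

An event is *negligible* if its probability is $O(n^{-j})$ for every $j$, uniformly in $F$ and in the other parameters involved. We write $Y\prec y$, or $Y=O_\prec(y)$, if $\{|Y|>\omega^\varepsilon y\}$ is negligible for each $\varepsilon>0$. For deterministic quantities this means that $|Y|\le\omega^\varepsilon y$ for large $n$.

**Theorem 1.** *Assume* (A.1)–(A.4) *and let $T=\mathcal C(0)-L(0)$. Uniformly in $h\in I_n$,*

$$E(\mathcal C(h)-L(h)-T)=\Pi(h)+O_\prec(r(h)),\tag{3}$$

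$$R(h)-R(0)=Q(h)+O_\prec(r(h)).\tag{4}$$

In the setting of [18] we have $B(h)=O(n^{-1/3})$ and $r(h)=O(n^{-1/2})$. If $\int W\,dF>0$, then $R(h)$ tends to a positive constant, so (3) contains Theorem 2 of [18]. It also shows that the remainder there has exact order $n^{-1/3}$, the same as the gain from smoothing.

## 3. The Ingredients of the Corrected Criterion

### 3.1. The averaged score and its penalty

Let $u_i$ be the rank of $X_i$ divided by $n+1$, and put

$$D_i=\frac1{\sqrt m}\sum_{j\ne i}g_h(X_i-X_j),\qquad A_i=\frac1m\sum_{j\ne i}|g_h(X_i-X_j)|.$$

Our score is

$$S(h)=\frac1n\sum_{i=1}^n\lambda(u_i,D_i)W(X_i)-\frac1n\sum_{i=1}^nw(u_i)A_iW(X_i).\tag{5}$$

The first sum is the normal approximation to the average of $\mathcal C(h)-\mathcal C(0)$ over all uniform samples. The second estimates $\Pi(h)$. It is a covariance penalty in the sense of Efron [7]: the true transforms $F(X_i)$ are correlated with the $D_i$, while a simulated sample is not.

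**Proposition 1.** *Under* (A.1)–(A.4), $S(h)=Q(h)+O_\prec(r(h))$ *uniformly in $h\in I_n$.*

### 3.2. A new role for the uniform sample

An accurate estimate of the risk curve is not enough. When $B(h)\asymp h$, the difference $L(h)-L(0)$ can fluctuate by $\sqrt h$, which is much more than its mean. Even a weak correlation between the selected bandwidth and these fluctuations could cancel the gain.

We control this correlation by using a uniform sample to perturb the score. Stabilizing a minimizer with exponential noise is a device from online learning (Kalai and Vempala [9]). The principle that stability limits the bias caused by reusing data appears in Bousquet and Elisseeff [2] and Dwork et al. [6]. Here the noise level depends on the bandwidth, and is

$$\tau(h)=h^{3/4}\theta(h)^{1/2}\le h^{5/4}+h^{3/4}n^{-1/4}.$$

## 4. The Method and Its Optimality

Let $\mathcal H=\{0,1/n,2/n,\dots\}\cap[0,1/\omega]$. Let $(\tilde U_h)_{h\in\mathcal H}$ be independent uniform variables on $(0,1)$, independent of the data. Define

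$$z(h)=S(h)+\tau(h)\big(\omega+\log\tilde U_h\big),\qquad\hat h=\arg\min_{h\in\mathcal H}z(h).\tag{6}$$

The minimizer is almost surely unique, and it uses neither $M$ nor $\alpha$. The gain of the best small bandwidth over the empirical distribution function is

$$G_n=R(0)-\inf_{0\le h\le1/\omega}R(h).$$

**Theorem 2.** *Assume* (A.1)–(A.4). *There are $C$ and $n_0$ such that, for all $n\ge n_0$ and all $F$ satisfying* (A.3),

$$EL(\hat h)\le\inf_{h\ge0}\Big\{R(h)+C\omega\Big(h^{5/4}+h^{3/4}n^{-1/4}+\frac1n\Big)\Big\}.\tag{7}$$

*In the other direction,*

$$R(0)-EL(\hat h)\le(1+C\omega^{-1/4})G_n+\frac1n.\tag{8}$$

*With the same $\hat h$, statements* (4), (7) *and* (8) *remain true when $L$ is replaced throughout by the integrated loss $L^*(h)=n^{p/2}\int|F_h-F|^pW\,dF$.*

For any $\delta>0$, the remainder in (7) is $o(h)$ on the range $n^{-1+\delta}\le h\le n^{-\delta}$. Hence, for every bounded density, $\hat h$ asymptotically gains at least as much as any bandwidth sequence in this range whose gain is of order $h$. Taking $h=0$ shows that $\hat h$ never loses more than $C\omega/n$ to the empirical distribution function.

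To compare with $G_n$ itself, we fix $F$ and assume one of two conditions.

(R.1) For some $s\in(0,1]$, some $c,C>0$ and all small $h$,
$$\int|b_h|W\,dF\ge ch^{1+s},\qquad\int b_h^2W\,dF\le Ch^{2+2s}.$$

(R.2) A neighbourhood of $[a_0,b_0]$ is a finite union of intervals on each of which $f$ is Lipschitz. The jumps of $f$ in $[a_0,b_0]$, of sizes $\gamma_l\neq0$ at points $x_l$, occur at continuity points of $W$, and $W(x_l)>0$ for at least one $l$. In this case we put $s=1/2$.

**Corollary 1.** *Assume* (A.1)–(A.4) *and either* (R.1) *or* (R.2). *For both losses $L$ and $L^*$,*

$$G_n\asymp n^{-1/(1+2s)}\qquad\text{and}\qquad\frac{R(0)-EL(\hat h)}{G_n}\to1.$$

*Put $C_1=\int H(1-H)\cdot\int w(F)fW\,dF$. If $f$ is continuously differentiable and $\int f'^2W\,dF>0$, then* (R.1) *holds with $s=1$, and*

$$n^{1/3}G_n\to\max_{c>0}\,(C_1c-C_2c^4),\qquad C_2=\frac14\Big(\int v^2K(v)\,dv\Big)^2\int w(F)f'^2W\,dF.\tag{9}$$

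*Under* (R.2),

$$n^{1/2}G_n\to\max_{c>0}\,c\,\{C_1-\Psi(c)\},\tag{10}$$

*where, with $\kappa(t)=\int_{|t|}^1(1-H(v))\,dv$,*

$$\Psi(c)=\sum_lW(x_l)\{f(x_l-)+f(x_l+)\}\int_0^1\lambda\big(F(x_l),c\gamma_l\kappa(t)\big)\,dt.$$

We do not claim that the remainder in (7) is sharp. The factor $\omega$ in (6) is chosen for the asymptotic theory and has not been tuned for moderate samples.

## 5. The Indirect $L^2$ Case

For $p=2$ we have $\lambda(u,t)=t^2$ and $w=1$, so that

$$S(h)=\frac mn\sum_{i=1}^n\Big(F_h^{-(i)}(X_{(i)})-\frac{i-1}m\Big)^2W(X_{(i)})-\frac1{nm}\sum_{i\ne j}|g_h(X_i-X_j)|W(X_i).$$

The penalty cannot be omitted. By Theorem 1, the leading term of $E\mathcal C(h)-E\mathcal C(0)$ is $B+\Pi-\Gamma$, which is nonnegative. Take $f$ as in (9) and $h=cn^{-1/3}$. After multiplication by $n^{1/3}$, this term tends to $C_2c^4+C_3c$, where $C_3=\int g_1^2\cdot\int fW\,dF>0$. The corresponding limit for the risk is $C_2c^4-C_1c$. The first limit increases with $c$, while the second has an interior minimum.

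Minimizing the mean of the uncorrected criterion is therefore not equivalent to minimizing the risk. The same defect was found in Sarda's criterion by Altman and Léger [1]; see also [12, Appendix B].

## 6. The $L^1$ Case

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $p=1$ and $\sigma=\sigma(u)$,

$$\lambda(u,t)=t\{2\Phi(t/\sigma)-1\}+2\sigma\{\phi(t/\sigma)-\phi(0)\},\qquad w(u)=\phi(0)/\sigma.$$

For smooth $f$, formula (9) shows that the $L^1$ problem has the same second order limit as the $L^2$ problem with weight $w(F)W$.

This reduction fails under (R.2). Passing to that $L^2$ problem leaves $C_1$ unchanged and replaces $\lambda(u,t)$ by $w(u)t^2$ in (10). Let $\tilde c$ be the resulting maximizer. Since $\lambda+t\,\partial_t\lambda<3wt^2$ for $t\ne0$, the function $c\{C_1-\Psi(c)\}$ has a positive derivative at $\tilde c$. The bandwidth $\tilde cn^{-1/2}$ thus misses a fixed fraction of the $L^1$ gain. The selector (6), which keeps the non-quadratic form of the uniformity criterion, asymptotically attains all of it.

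## A. Proofs

### A.1. Conventions and elementary bounds

Throughout, $n$ is large and, unless stated otherwise, $h\in I_n$. We often drop the argument $h$. We have $|g_h|\le\frac12\mathbb 1_{[-h,h]}$, $|b_h|\le Mh$ and

$$\theta^2\le2\theta\sqrt h\le3\tau\le5h.\tag{11}$$

A union of polynomially many negligible events is negligible. Losses and scores are bounded by a power of $n$, so negligible events change their expectations by $O(n^{-j})$ for every $j$.

We use Bernstein's inequality in the following form. For i.i.d. $Y_j$ with $|Y_j|\le b$,

$$\sum_{j\le k}Y_j-kEY_1\prec\sqrt{kEY_1^2}+b,\qquad\sum_{j\le k}|Y_j|\prec kE|Y_1|+b.$$

The same holds when the number of terms is Poisson with mean $k$.

Let $\ell(t)=|t|^p$, with right derivative $\ell'$, and let $\rho(t)=\min(t^2,|t|^p)$. Then $\rho(t+y)\le4\rho(t)+4\rho(y)$ and $|t|\le\sqrt{\rho(t)}+\rho(t)$. Write $\lambda_\sigma(t)=E\ell(\sigma Z+t)-E\ell(\sigma Z)$, and let primes on $\lambda$ denote derivatives in $t$. For $\sigma$ in a compact subset of $(0,\infty)$,

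$$\lambda_\sigma\asymp\rho,\qquad0\le\lambda_\sigma''\le C,\qquad\lambda_\sigma'(t)^2+|t\lambda_\sigma'(t)|+|\partial_\sigma\lambda_\sigma(t)|\le C\rho(t),\tag{12}$$

$$\lambda_\sigma(t+y)=\lambda_\sigma(t)+\lambda_\sigma'(t)y+\tfrac12\lambda_\sigma''(0)y^2+O\big(y^2(\rho(t)+y^2)\big).\tag{13}$$

Indeed, the measure $d\ell'$ gives bounded mass to unit intervals. So $\lambda_1''=\phi*d\ell'$ is positive, even and bounded, with bounded derivatives. Hence $|\lambda_1''(t)-\lambda_1''(0)|\le C\min(t^2,1)$. Moreover $\lambda_1'(t)\sim pt^{p-1}$ as $t\to\infty$. Together with $\lambda_\sigma(t)=\sigma^p\lambda_1(t/\sigma)$, these facts give (12) and (13).

A quantity attached to an observation $x=X_i$ is always computed from the other $m$ observations, and we put

$$\langle y\rangle=\frac1n\sum_{i=1}^nW(X_i)\,y(X_i).$$

Thus $D(X_i)=D_i$ and $A(X_i)=A_i$. With $e(X_i)=\sqrt m\,(F_0^{-i}(X_i)-F(X_i))$ and $\Delta_h=\ell(e+D)-\ell(e)$, we have $L(h)-L(0)=\langle\Delta_h\rangle$.

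Call $\psi$ a *local kernel* if $|\psi(x,y)|\le\mathbb 1_{\{|x-y|\le h\}}$, and set

$$\xi^\psi(x)=\frac1{\sqrt m}\sum_j\psi(x,X_j)-\sqrt m\int\psi(x,y)\,dF(y).$$

Then $D=\beta+\xi$, where $\beta=\sqrt m\,b_h$ and $\xi$ corresponds to the kernel $g_h(x-y)$. Bernstein's inequality gives

$$e\prec1,\qquad\xi^\psi\prec\sqrt h,\qquad A(x)-E|g_h(x-X)|\prec\sqrt{h/n},\qquad A\prec h.\tag{14}$$

After covering by $O(1/h)$ intervals, it also gives

$$\sup\big\{\#\{i:X_i\in J\}:\ J\text{ an interval of length }2h\text{ meeting }[a_0,b_0]\big\}\prec nh.\tag{15}$$

Since $\rho(\beta)\le M^2nh^2$ and $\int\rho(\beta)W\,dF\asymp B$, the same inequality and (14) yield

$$\langle\lambda(F,\beta)\rangle-B\prec h\sqrt B+h^2,\tag{16}$$

$$\langle\rho(\beta)+\rho(D)\rangle\prec h+B,\qquad\langle|\beta|+|D|\rangle\prec\sqrt{h+B}+B.\tag{17}$$

### A.2. Proofs of Proposition 1 and Theorem 1

For an observation $x$, let $\mathcal G$ be the $\sigma$-field generated by $x$ and the set of other observations in $[x-h,x+h]$. Put $\Lambda_h(x)=E[\Delta_h(x)\mid\mathcal G]$. Both results follow from three lemmas.

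**Lemma 1.** *For local kernels $\psi_1,\psi_2$ and a bounded deterministic function $a$ on $[a_0,b_0]$,*

$$\langle a\xi^{\psi_1}\rangle\prec h\Big(\int a^2W\,dF\Big)^{1/2}+\frac{\|a\|_\infty}n,$$

$$\langle a\xi^{\psi_1}\xi^{\psi_2}\rangle-\iint a(x)(\psi_1\psi_2)(x,y)W(x)\,dF(y)\,dF(x)\prec\|a\|_\infty h^{3/2}.$$

**Lemma 2.** *Let $\sigma$ lie in a compact subset of $(0,\infty)$. Suppose that $Y$ is within Kolmogorov distance $Cn^{-1/2}$ of $\sigma Z$, and that $P(|Y|>y)\le Ce^{-y^2/C}$ for $y>0$. Then*

$$\sup_t|E\ell'(Y+t)-\lambda_\sigma'(t)|\le C'n^{-1/2}\log n.$$

**Lemma 3.** $\langle\Lambda_h\rangle=Q(h)+O_\prec(r(h))$.

The inequality of Dvoretzky et al. [5] gives $\max_i|u_i-F(X_i)|\prec n^{-1/2}$. By (12), (14) and (17), replacing $u_i$ by $F(X_i)$ changes each sum in (5) by $O_\prec(n^{-1/2}(h+B))$. In particular,

$$S-\tilde S\prec n^{-1/2}(h+B),\qquad\text{where }\tilde S=\langle\lambda(F,D)-w(F)A\rangle.\tag{18}$$

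The function $a=\lambda'(F,\beta)$ satisfies $\int a^2W\,dF\le CB$ and $\|a\|_\infty\le C\sqrt n\,h$. So Lemma 1 gives, for any local kernel $\psi$,

$$\langle\lambda'(F,\beta)\xi^\psi\rangle\prec h\sqrt{h+B}.\tag{19}$$

By (13),

$$\langle\lambda(F,D)\rangle=\langle\lambda(F,\beta)\rangle+\langle\lambda'(F,\beta)\xi\rangle+\langle w(F)\xi^2\rangle+O_\prec(h(h+B)).$$

By (16), (19) and Lemma 1, this equals $B+\Pi-\Gamma+O_\prec(r)$. By (14) and Bernstein's inequality, $\langle w(F)A\rangle=\Pi+O_\prec(\sqrt{h/n})$. This proves Proposition 1.

Since $R(h)-R(0)=E\langle\Lambda_h\rangle$, Lemma 3 gives (4).

For (3), put $Y_i=\sqrt m\,((i-1)/m-U_{(i)})$, so that

$$\mathcal C(h)=\frac1n\sum_{i=1}^n\ell\big(Y_i+D(X_{(i)})\big)W(X_{(i)}).$$

Outside a negligible event, only indices with $i/(n+1)\in[\alpha/2,1-\alpha/2]$ contribute. For these, $Y_i$ satisfies the hypotheses of Lemma 2 with $\sigma=\sigma(i/(n+1))$. This follows by applying the Berry–Esseen and Hoeffding inequalities to $P(U_{(i)}\le t)=P(\mathrm{Bin}(n,t)\ge i)$.

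Integrating Lemma 2 in $t$, we find that $E[\mathcal C(h)-\mathcal C(0)\mid X_1,\dots,X_n]$ differs from the first sum in (5) by $O_\prec(n^{-1/2}\langle|D|\rangle)$, which is $O_\prec(r)$. It therefore equals $B+\Pi-\Gamma+O_\prec(r)$. Taking expectations and subtracting (4) gives (3). ∎

#### A.2.1. Proof of Lemma 1

Replace the sample by a Poisson process $\mathcal P$ of intensity $m\,dF$, keeping all normalizing constants. It has exactly $n$ points with probability at least $cn^{-1/2}$, and it is then an i.i.d. sample. It is therefore enough to prove the bounds for $\mathcal P$.

Mecke's formula [10, Theorem 4.1] states that

$$E\sum_{x\in\mathcal P}y(x,\mathcal P\setminus\{x\})=m\int Ey(x,\mathcal P)\,dF(x).$$

Hence the first average has mean zero. The mean of the second is $m/n$ times the double integral, and the factor $m/n$ causes an error $O(\|a\|_\infty h/n)$.

Cover $[a_0,b_0]$ by $O(1/h)$ consecutive cells $J_j$ of length $h$. Let $\Sigma_j$ be the contribution of the points of $J_j$ to the average considered. It depends only on the points in $J_j$ and the two adjacent cells. So the $\Sigma_j$ are independent within each residue class of $j$ modulo 3.

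Bernstein's inequality and Mecke's formula show that $\xi^{\psi_1},\xi^{\psi_2}\prec\sqrt h$ at all points of $\mathcal P$ simultaneously. Thus $\Sigma_j\prec t_j$, where for the two averages respectively

$$t_j=\sqrt h\Big(\int_{J_j}|a|W\,dF+\frac{\|a\|_\infty}n\Big),\qquad t_j=\|a\|_\infty h^2.$$

Truncate $\Sigma_j$ at $\omega^\varepsilon t_j$. Since $E(\Sigma_j/t_j)^2\le n^C$, its mean changes by $t_j$ times a quantity smaller than any power of $n$. Hoeffding's inequality in each residue class gives

$$\sum_j(\Sigma_j-E\Sigma_j)\prec\Big(\sum_jt_j^2\Big)^{1/2}.$$

In the first case, the Cauchy–Schwarz inequality gives $\sum t_j^2\le C(h^2\int a^2W\,dF+\|a\|_\infty^2n^{-2})$. In the second, $\sum t_j^2\le C\|a\|_\infty^2h^3$. ∎

#### A.2.2. Proof of Lemma 2

Integration by parts shows that the difference equals

$$\int\big\{P(Y\ge y-t)-P(\sigma Z\ge y-t)\big\}\,d\ell'(y).$$

The integrand is bounded in absolute value by $C\min(n^{-1/2},e^{-(y-t)^2/C})$. The result follows because $d\ell'$ gives bounded mass to unit intervals. ∎

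#### A.2.3. Proof of Lemma 3

Let $x\in[a_0,b_0]$ and $J=[x-h,x+h]$. Let $N_J$ and $N$ count the other observations in $J$ and to the left of $J$. Given $\mathcal G$, the count $N$ is binomial with parameters $m-N_J$ and

$$q=\frac{F(x-h)}{F(x-h)+1-F(x+h)}.$$

The local kernel $\psi(x,y)=\mathbb 1_J(y)(\mathbb 1_{\{y\le x\}}-q)$ has mean $F(x)-q$. Consequently $q=F(x)+O(h)$, and

$$e=Y+\zeta,\qquad Y=\frac{N-(m-N_J)q}{\sqrt m},\qquad\zeta=\xi^\psi.$$

Both $\zeta$ and $D$ are $\mathcal G$-measurable. Since $N_J\prec nh$, the conditional standard deviation $\sigma$ of $Y$ satisfies $\sigma-\sigma(F(x))\prec h$. Outside a negligible event $N_J\le m/2$, and then Lemma 2 applies conditionally, by the Berry–Esseen and Hoeffding inequalities. Integrating it from $\zeta$ to $\zeta+D$ gives

$$\Lambda_h=\lambda_\sigma(\zeta+D)-\lambda_\sigma(\zeta)+O_\prec(n^{-1/2}|D|).$$

Replace $\sigma$ by $\sigma(F(x))$ using (12), and expand both terms by (13). We obtain

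$$\Lambda_h=\lambda(F,\beta)+\lambda'(F,\beta)(\xi+\zeta)+w(F)(\xi^2+2\xi\zeta)+O_\prec\big(h(h+\rho(\beta))+n^{-1/2}|D|\big).$$

Now average, using (16), (17), (19) and Lemma 1. Writing $g=g_h(x-X)$ and $\psi=\psi(x,X)$, we get

$$\langle\Lambda_h\rangle=B+\int w(F)\,E[g^2+2g\psi]\,W\,dF+O_\prec(r).$$

Since $g\le0$ when $X\le x$ and $g\ge0$ otherwise, we have $2E[g\psi]=-E|g|+(1-2q)b_h$. Finally, $\int|b_h|W\,dF\le Cn^{-1/2}(\sqrt B+B)\le Cr$. The integral is therefore $-\Gamma+O(r)$. ∎

### A.3. Proof of Theorem 2

Choose $c_0\ge1$ such that $\Gamma(h)\le c_0h/2$ for all $h$, and let

$$\mathcal H_0=\{h\in\mathcal H:B(h)\le c_0h\}.$$

By (11), $r(h)\le C\tau(h)$ for every nonzero $h\in\mathcal H_0$.

The first lemma below is the main step. It says that the count $N$, which carries almost all the randomness of $e$, can be redrawn with very little effect on the score. We regard the sample $\mathbf X$ as the point $X_n$ together with the unordered set of the other observations. The symbols $\mathcal G$ and $N$ refer to $x=X_n$.

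**Lemma 4.** *For each $h\in I_n$ one can construct a second sample $\mathbf X'$, with score $S'$, such that:*

(a) *given $\mathcal G$, the pair $(\mathbf X,\mathbf X')$ is exchangeable;*

(b) *on $\{X_n\in[a_0,b_0]\}$, the sample $\mathbf X'$ is conditionally independent of $N$ given $\mathcal G$;*

(c) *$S(k)-S'(k)\prec k\theta(k)$ uniformly in $k\in\mathcal H_0$.*

Put $d(k)=\omega^{1/4}k\theta(k)$, and define the event of a near tie by

$$\mathcal T=\big\{z(k)-z(\hat h)\le d(k)+d(\hat h)\ \text{ for some }k\in\mathcal H\setminus\{\hat h\}\big\}.$$

**Lemma 5.** $E\big[\hat h^{1/2}\,\mathbb 1_{\mathcal T}\big]\le C\omega^{1/4}E\tau(\hat h)$.

**Lemma 6.** *For every $h>0$, $R(h)\ge R(0)-Ch\log n$.*

*Step 1: bandwidths with a large bias are not selected.* Outside a negligible event, all the $\log\tilde U_h$ exceed $-\omega/2$, so that

$$S(h)+\tfrac12\omega\tau(h)\le z(h)\le S(h)+\omega\tau(h),\qquad h\in\mathcal H.\tag{20}$$

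Let $h\in I_n$ with $B>c_0h$. Then $Q\ge B/2$ and $r\le\theta(\sqrt{2B}+B)$. Since $\omega^{1/4}\theta\to0$ uniformly,

$$Q-\omega^{1/4}r\ge B/4-C\omega^{1/2}\theta^2\ge-C'\omega^{1/2}\tau.\tag{21}$$

By Proposition 1 and (20), outside a negligible event we have $z(h)>0=z(0)$ for all $h\in\mathcal H\setminus\mathcal H_0$. Thus $\{\hat h\notin\mathcal H_0\}$ is negligible.

*Step 2: the score is nearly unbiased at the selected bandwidth.* We show that

$$\big|EL(\hat h)-R(0)-ES(\hat h)\big|\le C\omega^{3/4}E\tau(\hat h)+n^{-2}.\tag{22}$$

The selector is symmetric in the observations. So by Step 1,

$$EL(\hat h)-R(0)=\sum_{h\in\mathcal H_0\setminus\{0\}}E\big[\mathbb 1_{\{\hat h=h\}}(W\Delta_h)(X_n)\big]+O(n^{-3}).$$

Fix $h$ in this sum and take $\mathbf X'$ from Lemma 4. Compute $z'$ and $\hat h'$ from $\mathbf X'$ with the same variables $\tilde U_k$. The variable $\Delta_h(X_n)$ is determined by $\mathcal G$ and $N$. Using (b), then (a), then symmetry,

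$$E\big[\mathbb 1_{\{\hat h'=h\}}(W\Delta_h)(X_n)\big]=E\big[\mathbb 1_{\{\hat h=h\}}(W\Lambda_h)(X_n)\big]=E\big[\mathbb 1_{\{\hat h=h\}}\langle\Lambda_h\rangle\big].\tag{23}$$

It remains to bound the cost of replacing $\hat h$ by $\hat h'$. By (14),

$$|\Delta_h|\le p|D|(|e|+|D|)^{p-1}\prec v_h:=\sqrt h+\sqrt{\rho(\beta)}+\rho(\beta),$$

and $\langle v_h\rangle\prec\sqrt h$ by (17). Since $v_h(X_n)$ is $\mathcal G$-measurable, (a) bounds the cost by

$$2\omega^{1/4}E\big[\mathbb 1_{\{\hat h=h\ne\hat h'\}}(Wv_h)(X_n)\big]+O(n^{-4}).$$

Suppose that $\hat h=h$ and $\hat h'=k\ne h$. Outside a negligible event $k\in\mathcal H_0$, and then (c) and $z'(k)\le z'(h)$ give

$$z(k)-z(h)\le\{z(k)-z'(k)\}+\{z'(h)-z(h)\}\le d(k)+d(h).$$

So $\mathcal T$ occurs. This event is symmetric in the observations and does not involve the coupling. The cost is therefore at most

$$2\omega^{1/4}E\big[\mathbb 1_{\{\hat h=h\}\cap\mathcal T}\langle v_h\rangle\big]+O(n^{-4})\le2\omega^{1/2}\sqrt h\,P(\{\hat h=h\}\cap\mathcal T)+O(n^{-4}).$$

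By Lemma 5, the sum of these costs over $h$ is at most $C\omega^{3/4}E\tau(\hat h)+O(n^{-3})$. Finally, Lemma 3 and Proposition 1 give $\langle\Lambda_h\rangle-S(h)\prec\tau(h)$ on $\mathcal H_0\setminus\{0\}$. Inserting this in (23) proves (22).

*Step 3: proof of* (7). By (20), outside a negligible event,

$$S(\hat h)+\tfrac12\omega\tau(\hat h)\le S(k)+\omega\tau(k),\qquad k\in\mathcal H.\tag{24}$$

Since $C\omega^{3/4}\le\omega/2$ for large $n$, (22) and (24) yield

$$EL(\hat h)-R(0)\le ES(k)+\omega\tau(k)+2n^{-2},\qquad k\in\mathcal H.\tag{25}$$

Let $h\ge0$ be arbitrary. In each of the following cases we have $R(h)-R(0)\ge-C\omega(\tau(h)+1/n)$, so that (25) with $k=0$ gives the required bound:

- $h<1/n$, by Lemma 6;
- $h>1/\omega$, by Lemma 6 and $\omega\tau(h)\ge\omega^{3/4}h$;
- $h\in I_n$ and $B(h)>c_0h$, by (4) and (21).

In the remaining case, $h\in I_n$ and $B(h)\le c_0h$. Take $k=\lfloor nh\rfloor/n$. For each $t$, the value $g_h(t)$ has a fixed sign and $|g_h(t)|$ increases with $h$. Hence

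$$\int|g_h-g_k|=(h-k)\int|g_1|\le1/n.$$

It follows that $|b_h-b_k|\le M/n$ and $|\Gamma(h)-\Gamma(k)|\le C/n$. By (12),

$$|B(h)-B(k)|\le C\big(\sqrt{B(h)/n}+1/n\big)\le C'\tau(h).$$

In particular $r(k)+r(h)\le C\tau(h)$. Proposition 1 and (4) now give $ES(k)\le R(h)-R(0)+C\omega^{1/4}\tau(h)$. Since $\tau(k)\le\tau(h)$, inequality (25) completes the proof of (7).

*Step 4: proof of* (8). Outside a negligible event, Step 1, Proposition 1 and (4) give

$$S(\hat h)\ge-G_n-\omega^{1/4}\tau(\hat h).$$

Together with (24) for $k=0$, this implies $\tau(\hat h)\le4G_n/\omega$. Inserting both bounds in (22) proves (8).

*Step 5: the integrated loss.* Let $X_0$ be a further independent observation, and use it as the evaluation point in place of $X_n$. In the analysis of the loss, compute $e,D,\xi,\zeta,\Delta_h,\Lambda_h$ from all $n$ observations, with $n$ in place of $m$, and read $\langle y\rangle$ as $\int yW\,dF$. The score and Proposition 1 are unchanged. Four points need checking.

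- The function $\beta$ is multiplied by $\sqrt{n/m}$. By (12), this changes $B$ by $O(B/n)$, which is $O(r)$.
- Pointwise bounds $Y(x)\prec y(x)$ can be integrated. Indeed, by Fubini's theorem, $\int|Y|\mathbb 1_{\{|Y|>\omega^\varepsilon y\}}W\,dF$ has mean $O(n^{-j})$ for every $j$, and Markov's inequality applies. So Lemma 1 holds, with intensity $n\,dF$ and with $\Sigma_j$ the integral over $J_j$. Lemma 3 and (4) follow as before.
- In Lemma 4, the evaluation point is no longer a member of the samples. The proof does not use its membership.
- The appeals to symmetry in Step 2 are replaced by the independence of $X_0$ from the data and the $\tilde U_k$.

The proofs of Lemmas 5 and 6 and the rest of Steps 1–4 are unchanged. ∎

#### A.3.1. Proof of Lemma 4

If $x=X_n\notin[a_0,b_0]$, take $\mathbf X'=\mathbf X$. Otherwise we generate both samples given $\mathcal G$, as follows. Draw independent binomial counts $N$ and $N'$ with parameters $m-N_J$ and $q$. Independently, draw two i.i.d. sequences, from $F$ conditioned on $(-\infty,x-h)$ and on $(x+h,\infty)$.

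The sample $\mathbf X$ consists of the points in $J$, the first $N$ terms of the left sequence, and the first $m-N_J-N$ terms of the right sequence. Define $\mathbf X'$ likewise with $N'$. Each is an i.i.d. sample from $F$, and (a) and (b) hold.

Let $\mathbf X^\circ$ be the common part of the two samples. Then $\mathbf X$ has $\nu=|N-N'|\prec\sqrt n$ extra points $X_1^*,\dots,X_\nu^*$. Given $\mathcal G$, $N$, $N'$ and $\mathbf X^\circ$, these are i.i.d. with a law $P^*$, which is $F$ conditioned on a half-line with endpoint $x^*=x\pm h$. By (A.3), $dP^*\le(2/\alpha)\,dF$. Below, Bernstein's inequality is applied under this conditioning.

Fix a nonzero $k\in\mathcal H_0$. From now on $D,A,\beta,\theta$ refer to the bandwidth $k$. Let $D^\circ,A^\circ,\tilde S^\circ$ be computed from $\mathbf X^\circ$, with the normalizing constants unchanged. By (18) and (a), it is enough to show that $\tilde S-\tilde S^\circ\prec k\theta$.

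*The terms indexed by the extra points.* By (12), (14) and Bernstein's inequality, their total is

$$O_\prec\Big(\frac1n\Big\{\nu k+\sum_l(W\rho(\beta))(X_l^*)\Big\}\Big)=O_\prec\Big(\frac{\nu k+nk^2}n\Big)=O_\prec(k\theta).$$

*The terms indexed by the common points.* Sums over $y$ below run over $\mathbf X^\circ\cap[a_0,b_0]$. Put

$$\delta=D-D^\circ,\qquad\bar\delta(y)=m^{-1/2}\,\#\{l:|y-X_l^*|\le k\}.$$

Then $|\delta|\le\bar\delta$ and $|A-A^\circ|\le m^{-1/2}\bar\delta$. Bernstein's inequality and (15) give

$$\max_y\bar\delta(y)\prec\theta,\qquad\frac1n\sum_y\bar\delta(y)\prec k.$$

So the change in the penalty is $O_\prec(k\theta)$, and $n^{-1}\sum_y\delta(y)^2\prec k\theta$. Since $\lambda''$ is bounded, only the term linear in $\delta$ remains. It equals

$$\frac1{\sqrt m}\sum_{l=1}^\nu\chi(X_l^*),\qquad\chi(t)=\frac1n\sum_y\eta_y\,g_k(y-t),\qquad\eta_y=W(y)\lambda'(F(y),D^\circ(y)).$$

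We have $D^\circ-\beta\prec\sqrt k+\theta\le3\sqrt k$. By (17) and (12), it follows that

$$\frac1n\sum_yW(y)\rho(D^\circ(y))\prec k,\qquad\frac1n\sum_y\eta_y^2\prec k.$$

The Cauchy–Schwarz inequality and (15) give, for all $t$ simultaneously,

$$\chi(t)^2\prec\frac kn\sum_y\eta_y^2\,\mathbb 1_{\{|y-t|\le k\}}.$$

Hence $\|\chi\|_\infty\prec k$ and $\int\chi^2\,dP^*\prec k^3$. By Bernstein's inequality, the linear term differs from its conditional mean by

$$O_\prec\big(n^{-1/4}k^{3/2}+n^{-1/2}k\big)=O_\prec(k\theta).$$

That conditional mean is $\nu m^{-1/2}\int\chi\,dP^*$, and $\nu m^{-1/2}\prec1$. If $|y-x^*|>k$, then $\int g_k(y-t)\,dP^*(t)$ is either zero or a bounded multiple of $b_k(y)$. Otherwise it is $O(k)$. Therefore

$$\Big|\int\chi\,dP^*\Big|\le\frac C{\sqrt n}\cdot\frac1n\sum_y|\eta_y\beta(y)|+Ck\cdot\frac1n\sum_y|\eta_y|\,\mathbb 1_{\{|y-x^*|\le k\}}.$$

By (12), $|\eta_y\beta|\le CW\{\rho(D^\circ)+(D^\circ-\beta)^2\}$, so the first term is $O_\prec(kn^{-1/2})$. The second is $O_\prec(k^2)$, by the Cauchy–Schwarz inequality and (15). This proves (c). ∎

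#### A.3.2. Proof of Lemma 5

On $\mathcal T$, let $j>0$ be the larger of $\hat h$ and a bandwidth $k$ realizing the near tie. Since $d$ is increasing, $|z(j)-\min_{l\ne j}z(l)|\le2d(j)$. Hence

$$\hat h^{1/2}\,\mathbb 1_{\mathcal T}\le\sum_{j\in\mathcal H\setminus\{0\}}\sqrt j\;\mathbb 1\Big\{\big|z(j)-\min_{l\ne j}z(l)\big|\le2d(j)\Big\}.$$

Fix $j$ and condition on everything except the standard exponential variable $\mathcal E=-\log\tilde U_j$. For some real $t$, the event $\{\hat h=j\}$ is then $\{\mathcal E>t\}$ almost surely. The event in the sum is $\{|\mathcal E-t|\le\epsilon_j\}$, where

$$\epsilon_j=\frac{2d(j)}{\tau(j)}=\frac{2\omega^{1/4}\tau(j)}{\sqrt j}\le C\omega^{-1/4}\le1.$$

On $[t-\epsilon_j,t+\epsilon_j]$, the density of $\mathcal E$ is at most $3\min(1,e^{-t})=3P(\mathcal E>t)$. So the $j$th term has expectation at most

$$6\sqrt j\,\epsilon_jP(\hat h=j)=12\,\omega^{1/4}\tau(j)P(\hat h=j).$$

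Summing over $j$ ends the proof. ∎

#### A.3.3. Proof of Lemma 6

Condition on $X_n=x\in[a_0,b_0]$. By convexity,

$$E\Delta_h\ge E[\ell'(e)D]=\sqrt m\,E\big[\ell'(e)\,g_h(x-X_1)\big].$$

Given $X_1$, we have $e=Y+t$, where $\sqrt m\,Y$ is a centred binomial variable with parameters $m-1$ and $F(x)$, and $|t|\le m^{-1/2}$. Lemma 2 and $|\lambda_\sigma'(t)|\le C|t|$ give

$$|E[\ell'(e)\mid X_1]|\le Cn^{-1/2}\log n.$$

Since $E|g_h(x-X_1)|\le Mh$, integration against $W\,dF$ proves the lemma. ∎

### A.4. Proof of Corollary 1

Here $F$ is fixed and constants may depend on it. Put $h_n=n^{-1/(1+2s)}$. We have $|g_h(t)|-g_h(t)^2=H(t/h)(1-H(t/h))$. By the continuity of translation in $L^1$, it follows that $\Gamma(h)\sim C_1h$ as $h\to0$. Either condition implies $\int W\,dF>0$, so $C_1>0$.

Under (R.1), (12) and Jensen's inequality for $\lambda_1$ give

$$c\min\big(nh^{2+2s},\sqrt n\,h^{1+s}\big)\le B(h)\le Cnh^{2+2s}.$$

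Under (R.2), we use $b_h(x)=h\int g_1(v)f(x-hv)\,dv$. This shows that

$$b_h(x_l+ht)=h\gamma_l\kappa(t)+O(h^2),\qquad|t|\le1,\tag{26}$$

and that $b_h=O(h^2)$ on the rest of $[a_0,b_0]$. Hence $ch\,\rho(\sqrt n\,h)\le B(h)\le Cnh^3$.

In both cases, for any large enough constant $c_1$, we have $B(h)>c_0h$ on $[c_1h_n,1/\omega]$. By (4) and the first inequality in (21), $R(h)>R(0)$ on that interval. Bandwidths below $1/n$ gain $O(n^{-1}\log n)$, by Lemma 6. On $[1/n,c_1h_n]$ we have $\omega r(h)=o(h_n)$ uniformly. Therefore

$$G_n=\sup_{1/n\le h\le c_1h_n}\{\Gamma(h)-B(h)\}+o(h_n).\tag{27}$$

The supremum is $O(h_n)$. Taking $h$ to be a small multiple of $h_n$ shows that it is also at least $ch_n$. The remainder in (7) is $o(h_n)$ uniformly for $h\le c_1h_n$. So (7) and (8) show that the ratio of the gains tends to one.

If $f$ is continuously differentiable, then $b_h/h^2\to\frac12f'\int v^2K(v)\,dv$ uniformly on $[a_0,b_0]$. When $\int f'^2W\,dF>0$, this gives (R.1) with $s=1$. By (13), it also gives $n^{1/3}B(cn^{-1/3})\to C_2c^4$. Under (R.2), (26) gives $n^{1/2}B(cn^{-1/2})\to c\Psi(c)$. Both limits are uniform for bounded $c$, so (9) and (10) follow from (27). ∎
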